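\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\see}{\mathsf{see}}
\newcommand{\RAD}{\textbf{RAD}}
\newcommand{\lang}{\mathcal{L}_{DR}}
\newcommand{\vG}{\vec{G}}
\newcommand{\vH}{\vec{H}}
\newcommand{\vI}{\vec{I}}
\newcommand{\vJ}{\vec{J}}
\newcommand{\vK}{\vec{K}}

\title{A Simpler Proof of Soundness and Completeness for\\ Resolving Asynchronous Distributed Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balbiani, van Ditmarsch and Lerouvillois proposed a history-based logic in which groups, drawn from a finite set of agents, share their knowledge unobserved by the others. Their main theorem is that the infinitary axiomatization \RAD{} is sound and complete for this logic. We give a simpler, self-contained proof for the same system and the same semantics. The key observation is that prefixing a fixed formula with arbitrary sequences of resolutions yields only finitely many formulas up to provable equivalence. Ordinary maximal consistent sets therefore suffice, and completeness follows from one truth lemma on the familiar tree of such sets. No theories closed under the infinitary rule, no semi-standard frames and no transformation of models are needed. We prove soundness at all histories, which supplies a step that the original argument leaves unproved. It follows that validity at the empty history coincides with validity at all histories, that necessitation of resolution is admissible, and that the logic is compact.
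\end{abstract}

\section{Introduction}

Suppose that Anne ($a$) is travelling while Bill ($b$) and Cath ($c$) stay in the office. She cannot tell whether they have pooled their knowledge once, twice, a hundred times, or not at all. To decide what Anne knows, we must therefore inspect infinitely many histories. For any fixed question, however, most of these histories are interchangeable. Whether Bill knows $p$ in a given world depends only on whose information has reached him, and for that there are finitely many possibilities. Whether Cath knows that Bill knows $p$ depends on whose information has reached her, and on which of Bill's possibilities she leaves open. Again there are finitely many cases. This paper carries out that count inside a proof system.

The system is \RAD, by Balbiani, van Ditmarsch and Lerouvillois \cite{BDL}. It axiomatizes an asynchronous version of {\AA}gotnes and W\'ang's logic of resolving distributed knowledge \cite{AW}. For any finite non-empty set of agents, we prove that a formula is derivable in \RAD{} iff it is valid at the empty history, iff it is valid at all histories (Theorem~\ref{thm.main}). The first equivalence is the main theorem of \cite{BDL}, and we know of no proof other than the one given there. We now describe the ingredients and where they come from.

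\medskip\noindent{\bf The infinitary rule.}
To handle a rule with infinitely many premises, \cite{BDL} works with theories closed under that rule, and with a Lindenbaum construction that adds witnesses. We replace this by a short induction on formulas (Lemma~\ref{lem.finite}), showing that the infinite conjunction described by the rule is provably a finite one. This is the main simplification. It is akin to the classical fact that finitely many atoms and modalities give finitely many inequivalent formulas of bounded depth \cite{BRV}. On the semantic side, reducing infinitely many histories to finitely many representatives is a known device in logics of gossip \cite{AptW,DHK}.

\medskip\noindent{\bf Distributed knowledge.}
In a canonical model, the relation of a group may be smaller than the intersection of the relations of its members. In \cite{BDL} this is repaired afterwards, following \cite{BD}: worlds are paired with functions into a Boolean ring, and truth is shown to be preserved. We use a tree of maximal consistent sets, which needs no repair. This construction is not ours. It descends from the unravelling technique of \cite{FHV}, and appears in direct form in work of Naumov and Tao \cite{NT} and of W\'ang and {\AA}gotnes \cite{WA}. Lemma~\ref{lem.finite} lets us use it unchanged. The form of our truth lemma is taken from \cite{BDL}.

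\medskip\noindent{\bf Histories and soundness.}
The soundness proof in \cite{BDL} concerns validity at the empty history. It treats necessitation of distributed knowledge as standard, and checks the infinitary rule in the trivial context only. But a knowledge modality also looks at non-empty histories. Indeed, $D_\emptyset\phi$ is valid at the empty history iff $\phi$ is valid at all histories. So the claim about necessitation already implies that the two notions of validity agree, a question that \cite{BDL} leaves open. A full proof needs one further fact about histories, Lemma~\ref{lem.split}. We obtain it, and the other properties of histories that we use, by recording an agent's observations in a tree. Such trees are the usual local states of full information protocols \cite{MT}; compare the causal knowledge of \cite{GPS}. Lemma~\ref{lem.split} is a relative of Levi's lemma for Mazurkiewicz traces \cite{DR}.

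\medskip\noindent{\bf Overview of content.}
Section~\ref{sec.logic} recalls the logic and establishes the facts about histories. Section~\ref{sec.ax} proves soundness and completeness. The completeness proof does not depend on the lemmas of Section~\ref{sec.logic}. Section~\ref{sec.concl} draws some consequences. We assume only Lindenbaum's lemma for classical propositional logic and elementary reasoning in the modal logic S5.

\section{Resolving asynchronous distributed knowledge}\label{sec.logic}

The language and semantics are those of \cite{BDL}. Fix a finite non-empty set $A$ of agents and a countable set $P$ of atoms. A \emph{group} is any subset of $A$, possibly empty. The formulas of $\lang$ are
\[ \phi ::= p \mid \top \mid \neg\phi \mid (\phi\wedge\phi) \mid D_B\phi \mid R_B\phi \qquad (p\in P,\ B\subseteq A). \]
A \emph{history}, or resolution sequence, is a finite sequence of groups. We write $\epsilon$ for the empty history and a dot for concatenation. For $\vG=B_1\dots B_n$, the formula $R_{\vG}\phi$ is $R_{B_1}\cdots R_{B_n}\phi$; in particular $R_\epsilon\phi$ is $\phi$.

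A \emph{model} $M=(W,\sim,V)$ has a non-empty set $W$ of worlds, an equivalence relation $\sim_a$ on $W$ for each agent $a$, and a set $V(p)\subseteq W$ for each atom $p$. Put ${\sim_B}:=\bigcap_{a\in B}{\sim_a}$, with ${\sim_\emptyset}=W\times W$. Resolution for a group $C$ replaces $\sim_a$ by $\sim_C$ for every $a\in C$, and leaves the other agents' relations alone. We write $\sim^{\vG}_B$ for the relation of the group $B$ after the successive resolutions in $\vG$.

\medskip\noindent{\bf Resolution relation.}
The relations $\approx_a$, for $a\in A$, form the least family of equivalence relations on histories such that
\[
\begin{array}{ll}
\vG.C\approx_a\vG & \text{if } a\notin C,\\[2pt]
\vG.C\approx_a\vH.C \qquad & \text{if } a\in C \text{ and } \vG\approx_c\vH \text{ for all } c\in C.
\end{array}
\]
(In \cite{BDL} the generating clauses are written as equivalences. By Lemma~\ref{lem.records}(1), they do hold in both directions.) Put ${\approx_B}:=\bigcap_{a\in B}{\approx_a}$, so that $\approx_\emptyset$ relates any two histories.

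\medskip\noindent{\bf View.}
The \emph{view} of a group $B$ is given by
\[
\see_B(\epsilon):=B,\qquad
\see_B(\vG.C):=\begin{cases}\see_{B\cup C}(\vG)&\text{if } B\cap C\neq\emptyset,\\ \see_B(\vG)&\text{otherwise.}\end{cases}
\]
The relation $\sim^{\vG.C}_B$ equals $\sim^{\vG}_{B\cup C}$ in the first case and $\sim^{\vG}_B$ in the second. Hence ${\sim^{\vG}_B}={\sim_{\see_B(\vG)}}$ by induction on $\vG$, as observed in \cite{BD}. We use the latter expression throughout.

\begin{definition}[Semantics]
\[
\begin{array}{lll}
M,w,\vG\models p & \text{iff} & w\in V(p)\\
M,w,\vG\models \top & & \text{always}\\
M,w,\vG\models \neg\phi & \text{iff} & M,w,\vG\not\models\phi\\
M,w,\vG\models \phi\wedge\psi & \text{iff} & M,w,\vG\models\phi \text{ and } M,w,\vG\models\psi\\
M,w,\vG\models D_B\phi & \text{iff} & M,v,\vH\models\phi \text{ for all } v\sim_{\see_B(\vG)}w \text{ and all } \vH\approx_B\vG\\
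M,w,\vG\models R_B\phi & \text{iff} & M,w,\vG.B\models\phi
\end{array}
\]
A formula is \emph{$\epsilon$-valid} if it is true at every triple $(M,w,\epsilon)$, and \emph{$\ast$-valid} if it is true at every triple $(M,w,\vG)$.
\end{definition}

\noindent{\bf Records.}
The \emph{record} $t_a(\vG)$ is a finite unordered tree whose nodes are labelled by agents:
\begin{itemize}
\item $t_a(\epsilon)$ is a single leaf labelled $a$;
\item if $a\notin C$, then $t_a(\vG.C):=t_a(\vG)$;
\item if $a\in C$, then $t_a(\vG.C)$ has a root labelled $a$, with immediate subtrees $t_c(\vG)$ for $c\in C$.
\end{itemize}
The root of $t_c(\vG)$ is always labelled $c$. So in the last case the tree determines $C$ and each $t_c(\vG)$ with $c\in C$. Also, $t_a(\vG)$ is a single leaf iff no group in $\vG$ contains $a$.

\begin{lemma}\label{lem.records}\hfill
\begin{enumerate}
\item[(1)] $\vG\approx_a\vH$ iff $t_a(\vG)=t_a(\vH)$.
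\item[(2)] $\see_B(\vG)$ is the set of labels of leaves of the trees $t_a(\vG)$ with $a\in B$.
\item[(3)] $t_a(\vI.\vG)$ is obtained from $t_a(\vG)$ by replacing each leaf, labelled $b$ say, by $t_b(\vI)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (2) and (3) follow by induction on $\vG$, since in each item both sides obey the same recursion. For (1), equality of records satisfies the two conditions defining $\approx$, which gives the implication from left to right. For the converse we use induction on the total length of $\vG$ and $\vH$, for all agents at once. If either history ends in a group not containing $a$, delete that group. Otherwise, as the records are equal, either both histories are empty, or they are $\vG_0.C$ and $\vH_0.C$ with $a\in C$ and $t_c(\vG_0)=t_c(\vH_0)$ for all $c\in C$. In the latter case $\vG_0\approx_C\vH_0$ by induction, so $\vG\approx_a\vH$.
\end{proof}

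We use item (1) without further mention. The next corollary can be read off from the lemma; its items (1) and (3) recover Lemmas 3.6 and 3.5 of \cite{BDL}.

\begin{corollary}\label{cor.records}
Let $S=\see_B(\vG)$.
\begin{enumerate}
\item[(1)] If $\vH\approx_B\vG$, then $\see_B(\vH)=S$.
\item[(2)] $\see_B(\vI.\vG)=\see_S(\vI)$.
\item[(3)] If $\vK\approx_S\vI$ and $\vH\approx_B\vG$, then $\vK.\vH\approx_B\vI.\vG$. In particular, $\approx_A$ is a congruence for concatenation.
\end{enumerate}
\end{corollary}

We need a converse of item (3). Taken literally, that converse is false.

\begin{example}
Take four agents $a,b,c,d$, and write $ab$ for $\{a,b\}$. Let $B=ac$, $\vI=ab$ and $\vG=cd$, so that $S=acd$. Then $cd.ab\approx_B\vI.\vG$, but no prefix of $cd.ab$ is $\approx_S$-related to $\vI$. We must first swap the two groups. No agent notices such a swap: by the definition of records, $E.C\approx_A C.E$ whenever $E\cap C=\emptyset$.
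\end{example}

\begin{lemma}[Splitting]\label{lem.split}
Let $S=\see_B(\vG)$. If $\vJ\approx_B\vI.\vG$, then $\vJ\approx_A\vK.\vH$ for some $\vK\approx_S\vI$ and $\vH\approx_B\vG$.
\end{lemma}

\begin{proof}
We use induction on the length of $\vI$. If $\vI=\epsilon$, take $\vK=\epsilon$ and $\vH=\vJ$. Otherwise write $\vI=C.\vI_0$, and put $T:=\see_S(\vI_0)=\see_B(\vI_0.\vG)$.

Suppose that $C\cap T=\emptyset$. Then $C\approx_T\epsilon$, so Corollary~\ref{cor.records}(3) gives $\vI\approx_S\vI_0$ and $\vI.\vG\approx_B\vI_0.\vG$. The induction hypothesis for $\vI_0$ and $\vJ$ provides $\vK$ and $\vH$.

Suppose instead that $c\in C\cap T$. We first move $C$ to the front of $\vJ$. By Lemma~\ref{lem.records}(2) and (3), for some $a\in B$ the tree $t_a(\vJ)=t_a(C.\vI_0.\vG)$ has a node whose subtree is $t_c(C)$. This node is not a leaf, so it was created at some step of $\vJ$. That is, $\vJ=\vJ_1.C.\vJ_2$ with $t_c(\vJ_1.C)=t_c(C)$. Thus $t_b(\vJ_1)$ is a leaf for every $b\in C$, so every group in $\vJ_1$ is disjoint from $C$. Swapping $C$ past these groups gives $\vJ\approx_A C.\vJ_0$, where $\vJ_0:=\vJ_1.\vJ_2$. Hence
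\[ C.\vJ_0\approx_B C.\vI_0.\vG. \]
We now cancel $C$. By Lemma~\ref{lem.records}(3), prefixing $C$ to a history changes a record by giving each leaf with a label in $C$ new children, labelled by the members of $C$. The new nodes are exactly those leaves of the resulting tree that have a label in $C$, so deleting these leaves restores the old record. Therefore $\vJ_0\approx_B\vI_0.\vG$.

By induction, $\vJ_0\approx_A\vK_0.\vH$ with $\vK_0\approx_S\vI_0$ and $\vH\approx_B\vG$. Put $\vK:=C.\vK_0$. Corollary~\ref{cor.records}(3) gives $\vJ\approx_A\vK.\vH$ and $\vK\approx_S\vI$.
\end{proof}

\begin{lemma}\label{lem.expand}
$M,w,\vI\models R_{\vG}D_B\phi$ iff $M,w,\vI\models D_{\see_B(\vG)}R_{\vH}\phi$ for all $\vH\approx_B\vG$.
\end{lemma}

\begin{proof}
First, $\approx_A$-related histories make the same formulas true at any given world. This is an induction on formulas. For $R_C$, use that $\approx_A$ is a congruence. For $D_C$, use that the two histories have the same $\approx_C$-class and, by Corollary~\ref{cor.records}(1), the same view $\see_C$.

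Now let $S=\see_B(\vG)$ and $T=\see_B(\vI.\vG)=\see_S(\vI)$. The left side says that $\phi$ is true at all worlds $v\sim_T w$ with all histories $\vJ\approx_B\vI.\vG$. The right side says that $\phi$ is true at the same worlds with all histories $\vK.\vH$ such that $\vK\approx_S\vI$ and $\vH\approx_B\vG$. By Corollary~\ref{cor.records}(3) and Lemma~\ref{lem.split}, these two sets of histories agree up to $\approx_A$.
\end{proof}

\section{Axiomatization}\label{sec.ax}

Table~\ref{tab.rad} shows the system \RAD{} of \cite{BDL}. In the rule (RDI), $\alpha$ ranges over the \emph{admissible forms} $\alpha::=\sharp\mid(\phi\imp\alpha)\mid D_B\alpha$, and $\alpha(\psi)$ is the result of putting $\psi$ in place of $\sharp$. We write $\vdash\phi$ if $\phi$ lies in the least set of formulas that contains the axioms and is closed under the rules.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
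(taut) & instances of propositional tautologies & \\
(RK$_D$) & $R_{\vG}D_B(\phi\imp\psi)\imp R_{\vG}(D_B\phi\imp D_B\psi)$ & \\
(RT$_D$) & $R_{\vG}D_B\phi\imp R_{\vG}\phi$ & \\
(R5$_D$) & $R_{\vG}\neg D_B\phi\imp R_{\vG}D_B\neg D_B\phi$ & \\
(RDG) & $R_{\vG}D_B\phi\imp R_{\vG}D_C\phi$ & if $B\subseteq C$\\
(RA) & $R_{\vG}p\eq p$ & \\
(R$\top$) & $R_{\vG}\top$ & \\
(RN) & $R_{\vG}\neg\phi\eq\neg R_{\vG}\phi$ & \\
(RC) & $R_{\vG}(\phi\wedge\psi)\eq(R_{\vG}\phi\wedge R_{\vG}\psi)$ & \\
(RD) & $R_{\vG}D_B\phi\imp D_{\see_B(\vG)}R_{\vH}\phi$ & if $\vH\approx_B\vG$\\
(NecD) & from $\phi$ infer $D_B\phi$ & \\
(MP) & from $\phi$ and $\phi\imp\psi$ infer $\psi$ & \\
(RDI) & \multicolumn{2}{l}{from $\alpha(D_{\see_B(\vG)}R_{\vH}\phi)$ for all $\vH\approx_B\vG$ infer $\alpha(R_{\vG}D_B\phi)$}
\end{tabular}
\caption{The axiomatization \RAD}\label{tab.rad}
\end{table}

\begin{theorem}[Soundness]\label{thm.sound}
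If $\vdash\phi$, then $\phi$ is $\ast$-valid.
\end{theorem}

\begin{proof}
The modality $D_B$ quantifies along a relation on pairs $(w,\vG)$. This is an equivalence relation by Corollary~\ref{cor.records}(1), and it shrinks as $B$ grows by Lemma~\ref{lem.records}(2). So the axioms K, T and 5 for $D_B$, and $D_B\phi\imp D_C\phi$ for $B\subseteq C$, are true at every pair. Their truth at $(w,\vI.\vG)$ amounts to the truth of (RK$_D$), (RT$_D$), (R5$_D$) and (RDG) at $(w,\vI)$. Axiom (RD) is $\ast$-valid by Lemma~\ref{lem.expand}, and the remaining axioms are immediate from the semantics.

The rules (MP) and (NecD) preserve truth at all pairs. For (RDI), we claim that at each pair, $\alpha(R_{\vG}D_B\phi)$ is true iff all the premises $\alpha(D_{\see_B(\vG)}R_{\vH}\phi)$ are. For $\alpha=\sharp$ this is Lemma~\ref{lem.expand}. The general case follows by induction on $\alpha$, since $\chi\imp(\cdot)$ and $D_C(\cdot)$ distribute over arbitrary conjunctions.
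\end{proof}

\noindent{\bf Finitely many premises.}
We turn to completeness. By (NecD) and the axioms with $\vG=\epsilon$, each $D_B$ is a normal S5 modality, and $\vdash D_B\phi\imp D_C\phi$ for $B\subseteq C$. In particular, $D_B$ preserves provable equivalence. Call a set of formulas \emph{essentially finite} if it has finitely many members up to provable equivalence.

\begin{lemma}[Finiteness]\label{lem.finite}
For every $\phi\in\lang$:
\begin{enumerate}
\item[(1)] the set $X(\phi):=\{R_{\vG}\phi\mid\vG \text{ a history}\}$ is essentially finite;
\item[(2)] for all $\vG$ and $B$ there is a finite set $F$ of histories $\vH\approx_B\vG$ such that
\[ \vdash R_{\vG}D_B\phi\ \eq\ \bigwedge_{\vH\in F}D_{\see_B(\vG)}R_{\vH}\phi. \]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (1) for $\phi$ implies (2) for $\phi$. By (1), choose a finite subset $F$ of the $\approx_B$-class of $\vG$ such that every $R_{\vH}\phi$ with $\vH\approx_B\vG$ is provably equivalent to some $R_{\vK}\phi$ with $\vK\in F$. Let $\chi$ be the displayed conjunction. Then $\vdash\chi\imp D_{\see_B(\vG)}R_{\vH}\phi$ for \emph{every} $\vH\approx_B\vG$. Rule (RDI) with the form $\chi\imp\sharp$ yields $\vdash\chi\imp R_{\vG}D_B\phi$. The converse implication follows from (RD).

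We now prove (1) by induction on $\phi$. For atoms and $\top$ it follows from (RA) and (R$\top$). For negations and conjunctions it follows from (RN), (RC) and the induction hypothesis. For $R_B\psi$, note that $X(R_B\psi)\subseteq X(\psi)$. Finally, consider $D_B\psi$. Since $A$ is finite and $X(\psi)$ is essentially finite, the set
\[ Y:=\{D_C\theta\mid C\subseteq A,\ \theta\in X(\psi)\} \]
is essentially finite. Hence so is the set of finite conjunctions of members of $Y$. By (2) for $\psi$, every member of $X(D_B\psi)$ is provably equivalent to such a conjunction.
\end{proof}

\noindent{\bf The tree model.}
A set $\Gamma$ of formulas is \emph{consistent} if there is no finite $\Gamma_0\subseteq\Gamma$ with $\vdash\neg\bigwedge\Gamma_0$. This is the ordinary notion, with no closure under (RDI) required. By propositional reasoning alone, every consistent set extends to a maximal consistent set, and maximal consistent sets contain all theorems and respect the Boolean connectives. For such a set $\Sigma$, axiom (RD) and Lemma~\ref{lem.finite}(2) give
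\begin{equation}\label{eq.mcs}
R_{\vG}D_B\phi\in\Sigma\quad\text{iff}\quad D_{\see_B(\vG)}R_{\vH}\phi\in\Sigma\ \text{ for all }\vH\approx_B\vG.
\end{equation}
We write $\Sigma/B$ for $\{\theta\mid D_B\theta\in\Sigma\}$.

\begin{definition}[Tree model]
Let $\Sigma_0$ be a maximal consistent set. The worlds of its \emph{tree model} $M=(W,\sim,V)$ are the sequences
\[ w=(\Sigma_0,B_1,\Sigma_1,\dots,B_n,\Sigma_n)\qquad(n\geq 0) \]
of maximal consistent sets and groups such that $\Sigma_{i-1}/B_i\subseteq\Sigma_i$ for $1\leq i\leq n$. Put $\Sigma(w):=\Sigma_n$. Join each world $w$ to each of its children $(w,C,\Delta)\in W$ by an undirected edge labelled $C$. This makes $W$ a tree. Let $w\sim_a v$ iff $w$ and $v$ are connected by a path, possibly empty, all of whose labels contain $a$. Let $V(p):=\{w\mid p\in\Sigma(w)\}$.
\end{definition}

Each $\sim_a$ is an equivalence relation, so $M$ is a model. Two nodes of a tree are joined by exactly one simple path. Hence $w\sim_B v$ iff every label on the simple path from $w$ to $v$ includes $B$. This also holds for $B=\emptyset$.

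\begin{lemma}\label{lem.tree}
$D_B\psi\in\Sigma(w)$ iff $\psi\in\Sigma(v)$ for all $v\sim_B w$.
\end{lemma}

\begin{proof}
For $C\supseteq B$, introspection and (RDG) give $\vdash D_B\psi\imp D_CD_B\psi$ and $\vdash\neg D_B\psi\imp D_C\neg D_B\psi$. So the sets at the two ends of an edge labelled $C$ agree on $D_B\psi$. Thus, if $D_B\psi\in\Sigma(w)$ and $v\sim_B w$, then $D_B\psi\in\Sigma(v)$, and $\psi\in\Sigma(v)$ by (RT$_D$).

Suppose that $D_B\psi\notin\Sigma(w)$. Then $(\Sigma(w)/B)\cup\{\neg\psi\}$ is consistent. Otherwise we would have $\vdash\theta_1\wedge\dots\wedge\theta_k\imp\psi$ with all $D_B\theta_i\in\Sigma(w)$, and normality would give $D_B\psi\in\Sigma(w)$. Extend this set to a maximal consistent set $\Delta$. The world $v=(w,B,\Delta)$ satisfies $v\sim_B w$ and $\psi\notin\Sigma(v)$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem.truth}
For all $\phi\in\lang$, all $w\in W$ and all histories $\vG$:
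\[ M,w,\vG\models\phi\quad\text{iff}\quad R_{\vG}\phi\in\Sigma(w). \]
\end{lemma}

\begin{proof}
We use induction on $\phi$. The cases of atoms, $\top$, negation and conjunction follow from (RA), (R$\top$), (RN) and (RC). The case $R_B\psi$ holds because $R_{\vG}R_B\psi$ is the formula $R_{\vG.B}\psi$. For $D_B\psi$, put $S=\see_B(\vG)$. Then
\[
\begin{array}[b]{lcll}
M,w,\vG\models D_B\psi
&\text{iff}& R_{\vH}\psi\in\Sigma(v)\text{ for all }\vH\approx_B\vG\text{ and }v\sim_S w & \text{(induction)}\\[2pt]
&\text{iff}& D_SR_{\vH}\psi\in\Sigma(w)\text{ for all }\vH\approx_B\vG & \text{(Lemma~\ref{lem.tree})}\\[2pt]
&\text{iff}& R_{\vG}D_B\psi\in\Sigma(w) & \text{(by (\ref{eq.mcs})).}
\end{array}\qedhere
\]
\end{proof}

\begin{theorem}[Soundness and completeness]\label{thm.main}
For every $\phi\in\lang$ the following are equivalent: (1) $\vdash\phi$; (2) $\phi$ is $\ast$-valid; (3) $\phi$ is $\epsilon$-valid.
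\end{theorem}

\begin{proof}
Theorem~\ref{thm.sound} shows that (1) implies (2), and (3) is a special case of (2). If $\not\vdash\phi$, extend $\{\neg\phi\}$ to a maximal consistent set $\Sigma_0$, and let $w$ be the root of its tree model $M$. The Truth Lemma gives $M,w,\epsilon\not\models\phi$. So (3) implies (1).
\end{proof}

\section{Conclusion and further research}\label{sec.concl}

Once Lemma~\ref{lem.finite} is available, \RAD{} can be treated like the static logic of distributed knowledge. The proof has three further consequences.
(i)~The $\epsilon$-valid and the $\ast$-valid formulas are the same, by Theorem~\ref{thm.main}.
(ii)~Necessitation of resolution preserves validity and is admissible in \RAD, because $R_B\phi$ is $\ast$-valid whenever $\phi$ is. These two facts answer the first and third questions in the conclusion of \cite{BDL}.
(iii)~The logic is compact. If every finite subset of $\Gamma$ is true at some triple, then $\Gamma$ is consistent by Theorem~\ref{thm.sound}. By the Truth Lemma, all of $\Gamma$ is then true at the root of a tree model, with the empty history.

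Lemma~\ref{lem.finite} shows that the finite sets $F$ exist, but we have not given a procedure for finding them. We therefore claim neither decidability nor an effective finitary axiomatization. A computable bound on the length of the histories in $F$ would give the latter, with the equivalences of Lemma~\ref{lem.finite}(2) as axioms in place of (RDI).

\end{document}
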